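# Spoiler-Proof Party Elections with Tied Rankings: A Characterization of Random Priority

Claude

*Autonomous unpublished manuscript*

**Abstract.** A party is a spoiler if its withdrawal lowers another party's share of the seats. We ask which rules have no spoilers when ballots are rankings with ties, or scores whose origin and unit carry no meaning. If the number of parties is unbounded, the only such rule that is neutral, anonymous and Paretian is random priority (random serial dictatorship). If the rule is defined for at most $M$ parties, the conclusion holds for elections with at most $M-2$ parties.

The result is stable. Under the same axioms, a rule's distance from random priority in elections with $m\le M-2$ parties is at most a constant times its worst-case spoiler impact. The constant depends on $m$ but not on the number of voters.

For ordinal rules and unboundedly many parties we prove two further results. Uniqueness already holds for ballots with three indifference classes, although it fails for two. Without anonymity, the neutral, Paretian, spoiler-proof rules are exactly the monotone adaptive priority rules. With four or more voters, these need not be mixtures of serial dictatorships.

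## 1 Introduction

A party election divides a payoff, such as the seats in a parliament, among parties. Boratyn, Słomczyński, Stolicki and Szufa [4] call a party a *spoiler* if some other party is worse off once it withdraws. They prove that proportional allocation is the only spoiler-proof seats-votes function. For strict rankings, a theorem of Pattanaik and Peleg [12] leads to the same answer: seats must follow first preferences.

Neither result says what to do with a voter who likes several parties equally. Ties are allowed in the general ranked and cardinal ballots of [4], and there are many plausible ways to divide a tied vote. We show that, under standard symmetry and efficiency axioms, exactly one of them avoids spoilers. Each tie must be referred to the other voters, in uniformly random order.

### 1.1 Contribution

All our theorems concern *neutral* rules that are *Paretian*: a party gets nothing if another is at least as good for every voter and better for some.

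**First.** With unboundedly many parties, random priority is the only such rule that is anonymous, spoiler-proof, and unaffected by rescaling individual ballots (Theorem 1). The last condition holds for every rule that uses only rankings. To determine the rule for $m$ parties, the axioms are needed only up to $m+2$ parties.

**Second.** For ordinal rules, uniqueness survives when ballots are limited to three indifference classes, at the cost of one more spare party (Theorem 2). It fails for two classes.

**Third.** For ordinal rules and unboundedly many parties, we drop anonymity and describe all spoiler-proof rules (Theorem 3). With strict rankings one obtains only mixtures of dictatorships. With ties and at least four voters, one obtains more than the mixtures of serial dictatorships (Corollary 4).

**Fourth.** We prove a quantitative form of Theorem 1. It is linear in the worst-case spoiler impact and uniform in the number of voters, with a constant that depends on the number of parties (Theorem 5).

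### 1.2 Related Work

Spoiler-proofness and excess electoral impact are taken from [4], which names approximate spoiler-proofness and elections beyond the seats-votes model as directions for further research. Its second theorem concerns zero-sum voting methods. These include neither rankings with ties nor free scores, and we do not use that theorem.

If shares are read as probabilities, spoiler-proofness is the *regularity* axiom of probabilistic choice. Building on Barberà and Sonnenschein [2] and McLennan [10], Pattanaik and Peleg [12] combined it with independence of irrelevant alternatives and Pareto optimality. For strict rankings of at least four alternatives, they obtained weighted random dictatorship on all proper subsets of the alternatives.

To our knowledge, the closest result allowing ties is due to Nandeibam [11]. It assigns weights to coalitions, and partitions the voters so that the weight of each part is the probability of choosing an alternative that is best for one of its members. This describes the total shares of certain unions of top classes. We determine the share of every party. Our use of a Condorcet cycle to obtain additivity comes from this line of work.

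Random priority is the best-known extension to ties of the random dictatorship characterized by Gibbard [7]; see [1, 5]. Basteck [3] characterizes it in the assignment of objects by equal treatment, ex post efficiency and probabilistic monotonicity. Our Lemma 6 yields a similar monotonicity property. In assignment, however, the indifferences are fixed in advance, and his proof uses exchanges of objects, which have no counterpart in elections.

In deterministic aggregation, it is classical that non-comparable scores do not avoid Arrow's theorem [13] and that strong Pareto efficiency leads to serial dictatorship [6]. The proof of Theorem 3 borrows an idea of Gul and Pesendorfer [8]: treat a choice probability as a function of the set of preferences under which the option is best.

## 2 Introductory Example

Ten voters rank three parties as follows.

| voters | 4 | 1 | 2 | 3 |
|---|---|---|---|---|
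| ballot | $a\sim b\succ c$ | $a\succ b\succ c$ | $b\succ a\succ c$ | $c\succ a\succ b$ |

The simplest rule splits each vote equally among the voter's favorites. It is spoiler-proof, but it is not Paretian: in a two-party race, a party that one voter opposes and nine regard with indifference gets 45% of the seats.

One repair is to discard ballots that tie all the parties. Another is to split tied votes in proportion to the parties' sole first places. Under both, $c$ is a spoiler, because $b$ loses seats when $c$ withdraws.

| rule | $a$ | $b$ | $c$ | $a$ (no $c$) | $b$ (no $c$) |
|---|---|---|---|---|---|
| first repair | 9/30 | 12/30 | 9/30 | 20/30 | 10/30 |
| second repair | 7/30 | 14/30 | 9/30 | 20/30 | 10/30 |
| random priority | 11/30 | 10/30 | 9/30 | 20/30 | 10/30 |

Random priority divides the four tied votes in the ratio $4:2$. This is how all the remaining voters, including the supporters of $c$, divide between $a$ and $b$.

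## 3 Preliminaries

Fix a set $N=\{1,\dots,n\}$ of voters, an infinite supply of party names, and a bound $M\in\mathbb N\cup\{\infty\}$.

**Definition 1 (Election).** An *election* $u$ consists of a finite nonempty set $P$ of parties and a ballot $u_i:P\to\mathbb R$ for each voter $i$. We write $u(a)=(u_i(a))_{i\in N}$. For $|P|\ge2$, the election $u-c$ is the restriction of $u$ to $P\setminus\{c\}$.

A party $b$ *dominates* $a$ if $u(b)\ge u(a)$ coordinatewise and $u(b)\ne u(a)$. Distinct parties with $u(a)=u(b)$ are *twins*. Two elections on $P$ *agree on $a$* if $u_i(b)-u_i(a)$ has the same sign in both, for all $i$ and $b$.

**Definition 2 (Allocation Rule).** A *rule* $f$ assigns to each election with at most $M$ parties nonnegative shares $(f_a(u))_{a\in P}$ that sum to $1$. It is

- *neutral* if it commutes with renaming the parties;
- *anonymous* if it is unchanged by permuting the voters;
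- *Paretian* if every dominated party gets $0$;
- *scale-free* if it is unchanged when any ballot $u_i$ is replaced by $\alpha u_i+\beta$ with $\alpha>0$;
- *ordinal* if it depends only on the total preorders induced by the ballots.

Ordinal rules are the rules for rankings with ties, and they are all scale-free. For $T\subseteq P$ we write $f_T=\sum_{a\in T}f_a$.

**Definition 3 (Spoiler-Proofness [4]).** A rule is *spoiler-proof* if $f_a(u-c)\ge f_a(u)$ for all elections $u$ and all distinct $a,c\in P$.

As in [4], the rule does not see opinions about a party that has withdrawn. A spoiler-proof rule is Paretian as soon as it is Paretian in two-party elections.

## 4 Priority Rules

Let $\rho$ be a sequence of distinct voters. Start with all the parties, and let each voter in turn keep only her favorites among those left. The parties remaining at the end *survive* $\rho$.

**Rule 1 (Random Priority).** For an ordering $\pi$ of $N$, the *serial dictatorship* of $\pi$ divides the payoff equally among the survivors of $\pi$. *Random priority*, denoted $r$, is the average of the $n!$ serial dictatorships.

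The average is a deterministic vector of shares, so no lottery needs to be held. On strict rankings it is the vector of first-preference shares.

A party survives $\pi$ exactly when it is lexicographically maximal, and any other survivors are its twins. Hence $r$ is spoiler-proof and has all the properties in Definition 2. Moreover, $r_a(u)=r_a(v)$ whenever $u$ and $v$ agree on $a$.

For rules that are not anonymous we need a more general procedure. If $a$ survives an ordering of $U\subseteq N$, the survivors are exactly the parties that every voter in $U$ ties with $a$. Say that $j$ *accepts $a$ after $U$* if $j$ ranks none of the parties tied in this way above $a$. Then $a$ survives a sequence if and only if each voter in it accepts $a$ after her predecessors. Acceptance is preserved when $U$ grows, which gives the following property (compare [1, Lemma 2]).

**Extension property.** If $a$ survives an ordering $\tau$ of $V$ and an ordering $\rho$ of $U\supseteq V$, then it survives $\tau$ followed by the voters of $U\setminus V$ in the order $\rho$.

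**Definition 4 (Trace).** Let $D_U(u,a)$ be the set of orderings of $U$ that $a$ survives in $u$. A *trace on $U$* is a nonempty set of this form. For a trace $D$ on $U$ and $V\subseteq U$, let $D|_V$ be the set of orderings of $V$ that are prefixes of members of $D$.

By the extension property, if $D=D_U(u,a)$ is nonempty, then $D|_V=D_V(u,a)$. All survivors of one ordering of $U$ have the same trace on $U$. It records which orderings of these voters would have left the same survivors.

**Rule 2 (Adaptive Priority).** A *calling scheme* $q$ assigns to each trace $D$ on a set $U\ne N$ a probability distribution $q(\cdot\mid D)$ on $N\setminus U$. Voters are called one at a time. If the voters in $U$ have been called and the survivors have trace $D$ on $U$, the next voter is drawn from $q(\cdot\mid D)$. The final survivors share the payoff equally. The rule $r^q$ returns the expected shares.

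For a trace $D$, put
$$g_q(D)=\sum_{\rho\in D}\ \prod_{t}q\big(\rho_t\ \big|\ D|_{\{\rho_1,\dots,\rho_{t-1}\}}\big),$$
and let $g_q(\emptyset)=0$. Then
$$r^q_a(u)=\frac{g_q(D_N(u,a))}{|\{b\in P:u(b)=u(a)\}|}.\tag{4.1}$$
We call $q$ *monotone* if $g_q(D)\le g_q(D')$ for all traces $D\subseteq D'$ on $N$. For fixed $n$ these are finitely many inequalities. The uniform scheme is monotone and gives $r$.

## 5 Spoiler-Proofness

**Theorem 1.** *A neutral, anonymous, scale-free, Paretian and spoiler-proof rule equals random priority in every election with at most $M-2$ parties. In particular, for $M=\infty$, random priority is the only rule with these properties.*

*Sketch of Proof.* Raising a rival's scores cannot help a party. Indeed, the raised rival can first be added as a new party, after which the old one is dominated and can be removed. This lets us break all ties that do not involve the party $a$ under study.

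Consider the block of parties that are tied with $a$ whenever anything is. Every party outside it now has a larger block of its own, so by induction it receives its random priority share. This fixes the total share of the block.

For a block of two parties, the deviation from random priority is shown to depend only on how many voters prefer the first to the second. Replacing the block with a Condorcet cycle gives a functional equation whose only solution is zero. Larger blocks reduce to this case. The full proof is in Appendix A. ∎

**Remark 5.1.** For $n\ge3$, none of the first four axioms can be omitted. Without neutrality, one may favor a twin by its name. Without anonymity, there are serial dictatorships. Without scale-freeness, the parties with the greatest total score may share the payoff. Without the Pareto axiom, there is the equal-split rule of Section 2.

**Remark 5.2.** Known facts about random priority now follow from the axioms of Theorem 1 with $M=\infty$. The rule is strategyproof in the sense of stochastic dominance, but for $n\ge4$ it is not efficient in that sense [5]. When $n$ is part of the input, computing its shares exactly is #P-hard [1].

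The proof of Theorem 1 uses long rankings, but the conclusion does not need them.

**Theorem 2.** *Let $t\ge3$. Let $f$ be an ordinal rule defined only for elections in which each ballot has at most $t$ indifference classes. If $f$ is neutral, anonymous, Paretian and spoiler-proof, then it equals random priority in every such election with at most $M-3$ parties.*

Appendix B proves this by extending $f$ to all rankings. For $t=2$ and $n\ge3$ the statement is false, since approval voting with the payoff divided equally among the winners satisfies all the axioms.

We next drop anonymity.

**Theorem 3.** *Let $M=\infty$. A rule is neutral, ordinal, Paretian and spoiler-proof if and only if it equals $r^q$ for a monotone calling scheme $q$.*

The results for strict rankings and for deterministic aggregation suggest that these rules should all be mixtures of serial dictatorships. They are not.

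**Corollary 4.** *Let $M=\infty$ and $n\ge4$. Some rule satisfying the axioms of Theorem 3 is not a fixed convex combination of serial dictatorships. The convex set of rules satisfying those axioms has dimension at least $2^{\binom{n-3}{\lfloor (n-3)/2\rfloor}}$.*

By comparison, the mixtures of serial dictatorships have dimension less than $n!$. Both results are proved in Appendix C.

## 6 Spoiler Susceptibility

The *excess electoral impact* $\lambda_c(u)$ of [4] is the $L_1$ distance from $f(u-c)$ to the set of allocations on $P\setminus\{c\}$ in which no remaining party loses. To reach that set, one must restore every loss and take the same total from the parties that gained. Thus
$$\lambda_c(u)=2\sum_{a\ne c}\max\{f_a(u)-f_a(u-c),\,0\}.$$
Call $f$ *$\varepsilon$-spoiler-proof* if $\lambda_c(u)\le2\varepsilon$ for all $u$ and $c$. In words, no withdrawal causes losses that total more than $\varepsilon$.

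**Theorem 5.** *Let $f$ be neutral, anonymous, scale-free, Paretian and $\varepsilon$-spoiler-proof. In every election $u$ with $m\le M-2$ parties,*
$$|f_a(u)-r_a(u)|\le(17m)^{2m}\,\varepsilon\qquad\text{for all }a\in P.$$

The proof is in Appendix A.

Conversely, suppose $\|f(u)-r(u)\|_1\le\gamma$ in all elections with at most $m$ parties. Then $|f_T-r_T|\le\gamma/2$ for every set $T$. Since $r$ is spoiler-proof, $\lambda_c(u)\le2\gamma$ in those elections. Distance from random priority and worst-case spoiler impact therefore bound each other linearly, apart from the two spare parties, whatever the size of the electorate.

Theorem 5 concerns the worst case. It gives no lower bound on the expected impact under a particular probabilistic model, and it does not settle the 1-Lipschitz conjecture of [4].

## 7 Conclusions

Under the axioms of Theorem 1, spoiler-proofness determines how tied votes are counted, and the answer is random priority. Non-comparable scores add no further options. Neither does restricting rankings to three classes. Without anonymity, an ordinal rule on unboundedly many parties must still call the voters one at a time, but the order of calls can respond to the election.

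We do not know whether one spare party suffices in Theorem 1, or whether the constant in Theorem 5 can be made polynomial in $m$.

## Appendix

### A Proof of Theorems 1 and 5

Theorem 1 follows from the case $\varepsilon=0$ of Theorem 5, so we prove the latter. If $f$ is $\varepsilon$-spoiler-proof, then
$$f_T(u-c)\ge f_T(u)-\varepsilon\qquad\text{for }T\subseteq P\setminus\{c\}.\tag{A.1}$$
If also $f_c(u)=0$, then applying (A.1) to the complement of $T$ in $P\setminus\{c\}$ gives
$$|f_T(u-c)-f_T(u)|\le\varepsilon.\tag{A.2}$$

**Lemma 6 (Merging).** *Let $f$ be neutral, Paretian and $\varepsilon$-spoiler-proof, and let $u$ have at most $M-1$ parties. Obtain $v$ by replacing a nonempty set $B$ of parties with one party $z$ that dominates each of them. Then*
$$f_T(v)\le f_T(u)+(|B|+1)\varepsilon\qquad\text{for }T\subseteq P\setminus B.$$
*In particular, raising the scores of $k$ parties outside $T$ increases $f_T$ by at most $2k\varepsilon$.*

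*Proof.* Adding $z$ to $u$ increases $f_T$ by at most $\varepsilon$, by (A.1). The members of $B$ are now dominated. Remove them one at a time and use (A.2). For the last statement, replace each changed party in turn with its raised copy and restore its name. ∎

**Lemma 7 (Reordering).** *Fix $u$ and $a$. For each voter, choose a total preorder that compares $a$ with every party as her ballot does. These preorders are induced by elections $u^-$ and $u^+$ with $u^-\le u\le u^+$ and $u^\pm(a)=u(a)$. A ballot that already induces the chosen preorder can be left unchanged.*

*Proof.* Treat each ballot separately, keeping the scores in the class of $a$. For $u^+$, give the parties above $a$ very large scores, and those below $a$ scores just under that of $a$, in the required order. For $u^-$, use scores just above that of $a$ and very low scores, respectively. ∎

**The induction.** Let $f$ be as in Theorem 5, fix $m\le M-2$, and put $e=f-r$.

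For a party $a$, let $Z(a)$ be the set of voters who tie $a$ with some other party. Let $K(a)$ be the set of parties, including $a$, that every voter in $Z(a)$ ties with $a$. The *depth* of $a$ is $|P\setminus K(a)|$.

Put $L_d=(17m)^{2d+2}$. We prove by induction on $d$ that
$$|e_a(u)|\le L_d\,\varepsilon$$
whenever $u$ has at most $m$ parties and $a$ has depth $d$. Since $d\le m-1$, this suffices. Fix $d\ge0$, assume the claim for smaller depths, and set $\eta=dL_{d-1}\varepsilon$.

A *block election* is an election with partitions $P=K\cup C$ and $N=Z\cup W$, where $K\ne\emptyset$ and $|C|=d$, such that:

- each voter in $Z$ places all of $K$ in one indifference class and has no ties outside that class;
- each voter in $W$ has no ties.

A voter who ties $c\in C$ with anything ties it with all of $K$. So $K(c)\supseteq K\cup\{c\}$, and $c$ has depth less than $d$. Hence every block election with at most $m$ parties satisfies
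$$|e_K|=|e_C|\le\eta.\tag{A.3}$$
For $d=0$ this holds because $C$ is empty.

We will use the following description of $r$ in a block election with $W\ne\emptyset$.

> (∗) Until the first voter of $W$ is called, $K$ survives or is eliminated as a whole. Neither this event nor the set of survivors in $C$ depends on the size of $K$. That voter then selects a single winner.

**Step 1: blocks of two parties.** Suppose $K=\{a,b\}$, $W\ne\emptyset$ and $d+2\le m$. Fix $C$, $Z$ and the ballots of $Z$. Let $\mathcal B$ be the set of block elections with these data.

First let $u,v\in\mathcal B$ induce the same preorders. By scale-freeness, we may assume that every voter in $W$ gives the two parties of $K$ the scores $0$ and $1$. The pointwise maximum $y$ of $u$ and $v$ induces the same preorders again, so $y\in\mathcal B$. It arises from either election by raising parties in $C$. Lemma 6 and (A.3) give
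$$e_a(u)+e_b(v)\ge e_a(y)+e_b(y)-4d\varepsilon\ge-\eta-4d\varepsilon.$$
Since $e_b(v)\le\eta-e_a(v)$, it follows that
$$e_a(u)\ge e_a(v)-2\eta-4d\varepsilon.$$

Next suppose only that $u,v\in\mathcal B$ agree on $a$. By Lemma 7, we can raise the $d+1$ rivals of $a$ in the ballots of $W$ so that $u$ comes to induce the preorders of $v$. This leaves $r_a$ unchanged and increases $f_a$ by at most $2(d+1)\varepsilon$. By the previous inequality and symmetry between $u$ and $v$,
$$|e_a(u)-e_a(v)|\le2\eta+(6d+2)\varepsilon.\tag{A.4}$$
The same holds with $b$ in place of $a$.

For $S\subseteq W$, define $u^S\in\mathcal B$ as follows. Voters in $S$ give $(a,b)$ the scores $(1,0)$, and voters in $W\setminus S$ give them $(0,1)$. All voters in $W$ give the parties of $C$ the scores $-1,\dots,-d$ in one fixed order. By anonymity, $e_a(u^S)=h(|S|)$ for some function $h$. We have $h(0)=0$, because $a$ is dominated in $u^\emptyset$.

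Take any $u\in\mathcal B$, and let $S$ be the set of voters in $W$ who prefer $a$ to $b$.

1. Obtain $u'$ by moving $b$ to first place for the voters in $W\setminus S$. Then $u$ and $u'$ agree on $a$.
2. Obtain $u''$ from $u'$ by moving $a$ to first place for the voters in $S$, and to second place for those in $W\setminus S$. Then $u'$ and $u''$ agree on $b$.
3. The elections $u''$ and $u^S$ agree on $a$.

Using (A.4) three times and (A.3) twice, we obtain
$$|e_a(u)-h(|S|)|\le\theta:=8\eta+(18d+6)\varepsilon.\tag{A.5}$$

**Step 2: the function $h$ is small.** Partition $W$ into sets $S_1,S_2,S_3$, possibly empty, of sizes $s_1,s_2,s_3$. Indices are taken modulo $3$. Form an election $x$ on $\{a_1,a_2,a_3\}\cup C$ as follows.

- Voters in $Z$ keep their ballots, giving each $a_j$ the score they gave to $K$.
- Voters in $S_j$ give $a_j,a_{j+1},a_{j+2}$ the scores $2,1,0$, and give $C$ the same scores as in $u^S$.

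This election has $d+3\le M-1$ parties.

Let $x_j=x-a_{j+1}$. Obtain $y_j$ from $x$ by merging $a_{j+1}$ and $a_{j+2}$ into a party $z$. It receives the block's score from each voter in $Z$, the score $3/2$ from $S_j$, and the score $3$ from the rest of $W$. Since $W\neq\emptyset$, it dominates both merged parties.

Up to renaming, $x_j$ and $y_j$ belong to $\mathcal B$. In both, the voters who prefer $a_j$ to the other block party are exactly those in $S_j$. By (∗), each of $r_{a_j}$ and $r_C$ takes the same value in $x$, $x_j$ and $y_j$. So for $T=\{a_j\}$ and for $T=C$, Lemma 6 and (A.1) give
$$e_T(y_j)-3\varepsilon\le e_T(x)\le e_T(x_j)+\varepsilon.$$
By (A.5) and (A.3),
$$|e_{a_j}(x)-h(s_j)|\le\theta+3\varepsilon,\qquad |e_C(x)|\le\eta+3\varepsilon.$$
The coordinates of $e(x)$ sum to zero. Writing $\ell=|W|$, we conclude that
$$|h(s_1)+h(s_2)+h(s_3)|\le\delta:=3\theta+\eta+12\varepsilon\quad\text{whenever }s_1+s_2+s_3=\ell.$$

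Let $H=\max_s|h(s)|$. The triples $(s,\ell-s,0)$ show that $|h(s)|\ge H-\delta$ for some $s\le\ell/2$. The triple $(s,s,\ell-2s)$ then gives $2(H-\delta)\le H+\delta$, so $H\le3\delta$. (This is a finite form of the doubling argument of Hyers [9].) By (A.5), every $u\in\mathcal B$ satisfies
$$|e_a(u)|\le3\delta+\theta=83\eta+(180d+96)\varepsilon.\tag{A.6}$$

**Step 3: arbitrary blocks.** Let $u$ be a block election with at most $m$ parties, let $k=|K|$, and let $a\in K$. If $k=1$, then $|e_a|\le\eta$ by (A.3). The same bound holds if $W=\emptyset$, since the members of $K$ are then twins and neutrality applies.

Otherwise, merge $K\setminus\{a\}$ into a party $z$. Voters in $Z$ give $z$ the block's score. Each voter in $W$ places $z$ just above her favorite member of $K\setminus\{a\}$, without reaching the score of any higher party. The result is a block election with a block of size two, and $r_a$ is unchanged by (∗). Since $d+k\le m$, Lemma 6 and (A.6) give
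$$e_a(u)\ge-83\eta-(180d+96+k)\varepsilon\ge-83\eta-180m\varepsilon.$$
The same lower bound holds for the other $k-1$ members of $K$. Together with (A.3), it gives $e_a(u)\le\eta+(k-1)(83\eta+180m\varepsilon)$. In all cases,
$$|e_a(u)|\le83m\eta+180m(m-1)\varepsilon.\tag{A.7}$$

**Step 4: arbitrary elections.** Let $u$ have at most $m$ parties, and let $a$ have depth $d$. In each ballot, break all ties outside the class of $a$. Lemma 7 realizes the resulting preorders by elections $u^-\le u\le u^+$. Both are block elections with $K=K(a)$ and $Z=Z(a)$, and both agree with $u$ on $a$. By Lemma 6,
$$e_a(u^+)-2(m-1)\varepsilon\le e_a(u)\le e_a(u^-)+2(m-1)\varepsilon.$$
Now (A.7) yields
$$|e_a(u)|\le(83m^2L_{d-1}+180m^2)\,\varepsilon\le263m^2L_{d-1}\,\varepsilon\le L_d\,\varepsilon.$$
This completes the induction. ∎

### B Proof of Theorem 2

For any election $u$ and party $a$, define $u^a$ by
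$$u^a_i(b)=\operatorname{sgn}\big(u_i(b)-u_i(a)\big).$$
Each ballot of $u^a$ has at most three classes. For every election $u$ with at most $M-1$ parties and any number of classes, put
$$F_a(u)=f_a(u^a).$$

**$F$ agrees with $f$ where both are defined.** In each ballot, raise the parties above $a$ to the top score, and raise those below $a$ to the highest score used below $a$. The result induces the same preorders as $u^a$.

All auxiliary elections in the proof of Lemma 6 use only scores already present in the respective ballots, so they have at most $t$ classes. That proof therefore gives $f_a(u^a)\le f_a(u)$. Lowering each of the two groups to its lowest score gives the reverse inequality.

**The shares $F_a(u)$ sum to $1$.** We use induction on the number of ballots with more than three classes. If there are none, then $F(u)=f(u)$.

Otherwise, choose a voter $i$ with such a ballot and hold the other ballots fixed. The value $F_a$ depends on her ballot only through the set $X$ of parties above $a$ and the set $Y$ of parties at least as good as $a$. For $X\subseteq Y\subseteq P$, let $\varphi(X,Y)$ be the sum of the corresponding values $F_a$ over $a\in Y\setminus X$. In particular, $\varphi(Y,Y)=0$.

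Apply the induction hypothesis with her ballot replaced by $X\succ Y\setminus X\succ P\setminus Y$, omitting any empty classes. This gives
$$\varphi(\emptyset,X)+\varphi(X,Y)+\varphi(Y,P)=1.$$
Subtracting the same identity with $X=Y$, we find
$$\varphi(X,Y)=\varphi(\emptyset,Y)-\varphi(\emptyset,X).$$
Taking $X=Y=P$ in the first identity gives $\varphi(\emptyset,P)=1$.

Her actual ballot corresponds to a chain of upper sets $\emptyset=X_0\subsetneq\dots\subsetneq X_k=P$. The sum now telescopes:
$$\sum_{a\in P}F_a(u)=\sum_{j=1}^k\varphi(X_{j-1},X_j)=\varphi(\emptyset,P)=1.$$

Thus $F$ is a neutral, anonymous, ordinal rule on all elections with at most $M-1$ parties. It is Paretian, because a party $a$ that is dominated in $u$ is dominated in $u^a$. It is spoiler-proof, because $(u-c)^a=u^a-c$. Theorem 1 gives $F=r$ for at most $M-3$ parties. ∎

### C Proof of Theorem 3 and Corollary 4

Every rule $r^q$ is neutral, ordinal and Paretian. Removing a rival of $a$ can only enlarge $D_N(u,a)$ and reduce the number of its twins. So if $q$ is monotone, $r^q$ is spoiler-proof by (4.1).

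Conversely, let $f$ satisfy the axioms. Lemmas 6 and 7 with $\varepsilon=0$, together with ordinality, show that
$$f_a(u)=f_a(v)\quad\text{whenever $u$ and $v$ agree on $a$.}\tag{C.1}$$
By (A.2), removing a party with share zero changes no other share.

**Step 1: twins.** Let $a$ and $a'$ be twins, and let $c$ satisfy $u(c)\ne u(a)$. Some voter does not tie $c$ with $a'$. Lower her score for $a'$ slightly. By (C.1) this does not change $f_c$, and it makes $a'$ dominated. Hence $f_c(u)=f_c(u-a')$.

Removing a twin therefore preserves the total share of its class. By neutrality, that share is divided equally. So it suffices to prove $f_a=r^q_a$ for parties $a$ without twins.

**Step 2: if $D_N(u,a)=\emptyset$, then $f_a(u)=0$.** Choose a maximal set $U$ with $D_U(u,a)\ne\emptyset$. Then $W=N\setminus U$ is nonempty.

Remove every party that some voter in $U$ does not tie with $a$. This cannot decrease $f_a$. Now the voters in $U$ are completely indifferent. By maximality, each voter in $W$ ranks some party above $a$. By (C.1), we may assume that each of them has a unique favorite.

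For $S\subseteq W$, consider the two-party election in which $S$ prefers the first party, $W\setminus S$ prefers the second, and $U$ is indifferent. Let $p(S)$ be the first party's share. Then $p(W)=1$ and $p(S)+p(W\setminus S)=1$.

Take the cyclic election $x$ of Appendix A, Step 2, with $C=\emptyset$ and $Z=U$. Removing $a_{j+1}$ shows that $f_{a_j}(x)\le p(S_j)$. Hence $p(S_1)+p(S_2)+p(S_3)\ge1$, that is,
$$p(S_1\cup S_2)\le p(S_1)+p(S_2)\quad\text{for disjoint }S_1,S_2.$$

For $b\ne a$, let $W_b$ be the set of voters in $W$ whose favorite is $b$. Merge all parties other than $b$ into one party. Each voter in $W$ places it just above the best of them, and the voters in $U$ remain indifferent. Lemma 6 gives $f_b\ge p(W_b)$. The sets $W_b$ partition $W$, so $\sum_{b\ne a}f_b\ge p(W)=1$. Thus $f_a=0$.

**Step 3: shares are monotone in the trace.** Suppose that $a$ has no twins in $u$ or in $v$, and that $\emptyset\ne D_N(u,a)\subseteq D_N(v,a)$. We show that $f_a(u)\le f_a(v)$.

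Form $y$ by adding to $u$ a new copy of each rival of $a$ in $v$, with the same comparisons to $a$ as in $v$. Whenever a voter ranks a copy above $a$, place it below all parties of $u$ that she ranks above $a$.

Suppose that a copy $z$ survives an ordering of $N$ in $y$. Let $j$ be the first voter in that ordering who does not tie $z$ with $a$, and let $\rho$ be the sequence before her. Then $a$ survives $\rho$ in $y$, and hence in $u$. Also, $j$ prefers $z$ to $a$.

Consequently, no member of $D_N(v,a)$ begins with $\rho j$, and so no member of $D_N(u,a)$ does. By the extension property, $a$ does not survive $\rho j$ in $u$. So some party $b$ of $u$ is tied with $a$ throughout $\rho$ and is ranked above $a$ by $j$. Then $b$ survives $\rho$ in $y$, and $j$ prefers $b$ to $z$. This is a contradiction.

By Step 2, every copy has share zero in $y$, so $f_a(u)=f_a(y)$. Removing the original rivals from $y$, and using (C.1) and neutrality, gives $f_a(y)\le f_a(v)$.

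We may therefore define, for each trace $E$ on $N$, the number $g(E)$ as the share of any party without twins whose trace is $E$. The function $g$ is monotone under inclusion.

**Step 4: an identity for $g$.** Let $D=D_U(u,a)$ be a trace on $U$. Write $[D]$ for the set of orderings of $N$ that begin with a member of $D$. For $j\notin U$, write $Dj=\{\rho j:\rho\in D\}$.

Let $\partial D$ be the set of pairs $(V,j)$ such that $V\subsetneq U$, $D|_V\ne\emptyset$, $j\in N\setminus V$, and $\rho j$ is not a prefix of a member of $D$ for $\rho\in D|_V$. By the extension property, the last condition says that $j\notin U$ or that $j$ does not accept $a$ after $V$. In particular, it does not depend on $\rho$.

Construct a new election. One party $a^*$ receives score $0$ from everyone. For each $(V,j)\in\partial D$, a party $b_{V,j}$ receives

- $0$ from the voters in $V$,
- $n-|V|>0$ from voter $j$,
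- $-1$ from everyone else.

This election has no twins.

Along a member of $D$, no voter $j$ eliminates $a^*$. Otherwise her set $X$ of predecessors would satisfy $X\subseteq V$ for some $(V,j)\in\partial D$. But $j\in U$ accepts $a$ after $X$ in $u$, and hence after $V$, which is a contradiction. Once all of $U$ has been called, only $a^*$ remains. So $a^*$ wins under every ordering in $[D]$.

Any other ordering has a shortest prefix $\rho j$ that is not a prefix of a member of $D$. Let $V$ be the set of voters in $\rho$, so that $(V,j)\in\partial D$. The survivors of $\rho$ are $a^*$ and the parties $b_{V',j'}$ with $V'\supseteq V$. Among them, the unique favorite of $j$ is $b_{V,j}$.

Thus $a^*$ has trace $[D]$ on $N$, and $b_{V,j}$ has trace $[(D|_V)j]$. For $j\notin U$, the trace of $a^*$ on $U\cup\{j\}$ is $Dj$. So all these sets are traces, and we can extend $g$ by setting $g(D)=g([D])$. Since shares sum to $1$,
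$$g(D)+\sum_{(V,j)\in\partial D}g\big((D|_V)j\big)=1.\tag{C.2}$$

**Step 5: the calling scheme.** Let $U\ne N$ and $j_0\notin U$. Then
$$\partial(Dj_0)=\partial D\cup\{(U,j):j\notin U,\ j\ne j_0\},$$
and $(Dj_0)|_V=D|_V$ for $V\subseteq U$. Comparing (C.2) for $D$ and for $Dj_0$ gives
$$g(D)=\sum_{j\notin U}g(Dj).$$
Define $q(j\mid D)=g(Dj)/g(D)$, choosing any distribution when $g(D)=0$. In both cases $g(Dj)=g(D)\,q(j\mid D)$.

By its definition, $g_q$ satisfies the same product formula, and $g_q(D)=g_q([D])$. It also satisfies (C.2), as we see by applying $r^q$ to the election of Step 4. So both $g$ and $g_q$ solve the recursion
$$G(D)=1-\sum_{(V,j)\in\partial D}G(D|_V)\,q(j\mid D|_V).$$
The right side involves only traces on proper subsets of $U$, and the sum is empty for $U=\emptyset$. By induction on $|U|$, we get $g=g_q$. Steps 1–3 now show that $f=r^q$ and that $q$ is monotone. ∎

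**Proof of Corollary 4.** For the uniform scheme, $g_q(E)=|E|/n!$ for every trace $E$ on $N$. This is strictly monotone under inclusion. There are finitely many traces, so every scheme close enough to the uniform one is monotone.

Let $D_0=\{12,21\}$, which is the trace on $\{1,2\}$ in a one-party election. Let $q$ be uniform, except that a little probability is moved from $q(4\mid D_0)$ to $q(3\mid D_0)$. Suppose that $r^q$ is a mixture of serial dictatorships with weights $\mu$. Then $g_q(E)=\mu(E)$ for every trace $E$ on $N$.

Each singleton $\{\pi\}$ is a trace, by repeated use of Step 4 starting from $U=\emptyset$. Its nonempty restrictions are singletons, so $g_q(\{\pi\})=1/n!$. Hence $\mu$ is uniform. But $[D_03]$ and $[D_04]$ have equal size and different values of $g_q$, a contradiction.

For the dimension bound, let $U=\{1,\dots,n-2\}$. For each trace $D$ on $U$, perturb only $q(\cdot\mid D)$. This changes $g_q([Dn])$ and leaves $g_q([D'n])$ unchanged for every other trace $D'$ on $U$. The resulting differences $r^q-r$ are therefore linearly independent. It remains to count traces on $U$.

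Take any family $\mathcal F$ of subsets of $U\setminus\{1\}$ of size $\lfloor(n-3)/2\rfloor$. Give $a$ the score $0$ from everyone. For each $V\in\mathcal F$, add a rival with score $1$ from voter $1$, score $0$ from $V$, and score $-1$ from the rest. Then $a$ survives an ordering of $U$ exactly when the set of predecessors of voter $1$ is contained in no member of $\mathcal F$. This set of orderings is nonempty and determines $\mathcal F$. So there are at least $2^{\binom{n-3}{\lfloor (n-3)/2\rfloor}}$ traces on $U$. ∎
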